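\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\textbf{A short proof of the second-order expansion for maxima of
dynamic bivariate normal copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Wang, Liao and Peng found the second-order term in the
distribution function of the normalized maxima of $n$ independent pairs having
normal copulas with correlations $1-m(i/n)/\log n$, for $m$ monotone and
continuous. We give a short elementary proof. The probability that a pair
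exceeds its thresholds is a maximum over one real parameter, and so is its
H\"usler--Reiss approximation, so it suffices to compare the two functions being
maximized. The proof covers every monotone $m:[0,1]\to[0,\infty)$ and gives a
remainder $O(1/\log n)$ at each fixed point. It also yields the expansions near
independence and near complete dependence under the growth conditions of the same
authors, with corrected constants in the latter case.
\end{quote}

\section{Introduction}
\label{sec1}

For each $n$, let $(X_i,Y_i)$, $1\le i\le n$, be independent random vectors with
continuous marginal distribution functions $F_1$ and $F_2$. Suppose that the $i$th
vector has the normal copula $C(\cdot,\cdot\,;\rho_{ni})$. Here
$C(\cdot,\cdot\,;\rho)$ is the distribution function of $(\Phi(X),\Phi(Y))$, where
$(X,Y)$ is a standard bivariate normal vector with correlation $\rho$, and $\Phi$
is the standard normal distribution function, with density $\phi$. Write
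\begin{equation}\label{rho}
\rho_{ni}=1-\frac{m_{ni}}{\log n},\qquad m_{ni}\ge 0,
\end{equation}
and, for $x<0$ and $y<0$,
\[
G_n(x,y)=\P\Big(n\big(\max_{i\le n}F_1(X_i)-1\big)\le x,\
n\big(\max_{i\le n}F_2(Y_i)-1\big)\le y\Big).
\]

With a fixed correlation below one, the two maxima are asymptotically independent
(Sibuya, 1960). H\"usler and Reiss (1989) discovered that dependence survives on
the scale \eqref{rho}, and Frick and Reiss (2013) gave the copula form of their
limit. For $m_{ni}=m(i/n)$ with $m$ positive and continuous, Liao et al.\ (2016)
showed that $G_n(x,y)$ tends to
\begin{equation}\label{G}
G(x,y)=\exp\left(\int_0^1V\big(\sqrt{m(s)}\big)\,ds\right),
\end{equation}
where
\begin{equation}\label{V}
V(z)=x\,\Phi\Big(z+\frac{d}{2z}\Big)+y\,\Phi\Big(z-\frac{d}{2z}\Big),
\qquad d=\log\frac xy .
\end{equation}
We extend $V$ continuously by $V(0)=\min(x,y)$.

For normal margins, higher-order terms were obtained by Hashorva et al.\ (2016)
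and, with correlations depending on $i$, by Liao and Peng (2015). The second-order
term of $G_n$ is due to Wang, Liao and Peng (2017). Their main theorem identifies
the limit of $(G_n-G)\log n/\log\log n$ when $m$ is monotone and continuous. Their
proof, the only one we know of, expands the normal quantile up to an error
$o((\log n)^{-3/2})$ and inserts this in a truncated integral of a conditional
distribution function. It then evaluates several Gaussian integrals with
logarithmic weights, and controls a Riemann sum by a case analysis.

This note proves the theorem without those steps. We split the event that a pair
exceeds its thresholds according to whether the standardized difference of the
coordinates is above or below a level $c$. The best $c$ gives the exact
probability, and $V$ solves the same optimization problem for two shifted normal
laws. A Lipschitz bound compares the two problems uniformly in $c$, so the
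optimal level never has to be expanded. The outcome is that, up to
$O(1/\log n)$, one obtains $G_n$ from $G$ by multiplying $\sqrt m$ by
$1-\eps_n$, where
\[
\eps_n=\frac{\log\log n}{4\log n}.
\]
The second-order term is then read off from $V'$.

The ingredients have precedents. The variational formula for $V$ is an instance of
the Neyman--Pearson lemma. Its counterpart for the Black--Scholes price appears in
Tehranchi (2016, proof of Theorem 3.1), with an argument credited there to
De Smet. Molchanov and Schmutz (2026, Section 2) discuss the link between that
price and the H\"usler--Reiss law. They also give a short proof of the first-order
limit, without a rate, by regressing the difference of the coordinates on one of
them, as we do. Splitting according to the largest coordinate is a standard way to
evaluate the limit law; see their Section 3.1. What we add is the use of the
variational formula at finite $n$ to obtain the error bound.

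Section \ref{sec2} states the main theorem and the two boundary cases, and
Section \ref{sec3} proves them. None of the results cited above is used in the
proofs.

\section{Main Results}
\label{sec2}

Throughout, $x<0$ and $y<0$ are fixed and $n\to\infty$. The first result contains
Theorem 2.1 of Wang, Liao and Peng (2017). It does not require continuity, and it
bounds the remainder.

\begin{theorem}\label{thm1}
Let $m_{ni}=m(i/n)$ in \eqref{rho}, where $m:[0,1]\to[0,\infty)$ is monotone. Then
\begin{align*}
G_n(x,y)-G(x,y)
&=\frac{\log\log n}{\log n}\,\frac{G(x,y)}{2\sqrt{2\pi}}
\int_0^1\sqrt{m(s)}\,
\exp\left(-\frac{m(s)-\log(xy)+\frac{(\log(x/y))^2}{4m(s)}}{2}\right)ds\\
&\quad+O\Big(\frac1{\log n}\Big),
\end{align*}
where the integrand is taken to be zero when $m(s)=0$. The implied constant
depends on $x$, $y$ and $m$.
\end{theorem}

\begin{example}
The correlation may jump. If $m=0$ on $[0,\frac12]$ and $m=1$ on $(\frac12,1]$,
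then
\[
G_n(x,x)=e^{x/2+x\Phi(1)}
\Big(1-\frac{x\phi(1)}{4}\,\frac{\log\log n}{\log n}\Big)
+O\Big(\frac1{\log n}\Big).
\]
\end{example}

The next two results concern arrays $m_{ni}$ that tend slowly to infinity or to
zero. The first is Theorem 2.2 of Wang, Liao and Peng (2017), and the second is a
corrected form of their Theorem 2.3.

\begin{theorem}\label{thm2}
If $\min_i m_{ni}\to\infty$ and $\max_i m_{ni}=o(\log\log n)$, then
\[
G_n(x,y)-e^{x+y}\sim\sqrt{\frac{2xy}{\pi}}\;e^{x+y}\,
\frac1n\sum_{i=1}^n\frac{e^{-m_{ni}/2}}{\sqrt{m_{ni}}}.
\]
\end{theorem}

\begin{theorem}\label{thm3}
Suppose that $\max_i m_{ni}\to0$ and $(\log\log n)\min_i m_{ni}\to\infty$.
\begin{itemize}
\item[(i)] If $x\ne y$, then, with $d=\log(x/y)$,
\[
G_n(x,y)-e^{\min(x,y)}\sim
-\frac{8\sqrt{xy}\;e^{\min(x,y)}}{\sqrt{2\pi}\;d^2}\,
\frac1n\sum_{i=1}^n m_{ni}^{3/2}\exp\Big(-\frac{d^2}{8m_{ni}}\Big).
\]
\item[(ii)] If $x=y$, then
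\[
G_n(x,x)-e^{x}\sim\sqrt{\frac2\pi}\;xe^x\,\frac1n\sum_{i=1}^n\sqrt{m_{ni}}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
The arXiv version of Wang, Liao and Peng (2017) has the same rates as
Theorem \ref{thm3}, but different constants. In (i) it has $|d|$ in place of $d^2$
in the denominator. This is a slip in the last subtraction of their proof: the two
expansions subtracted have a common factor containing $1/|d|$, and their remaining
factors differ by $4m_{ni}/|d|+o(m_{ni})$. In (ii) it has the constant
$-2xe^x/\pi$. A positive constant is impossible, because
$G_n(x,x)\le(1+x/n)^n\le e^x$.
\end{remark}

\section{Proofs}
\label{sec3}

We start with two properties of $V$. For $z>0$, expanding the squares gives
$x\phi(z+\frac d{2z})=y\phi(z-\frac d{2z})=-\frac12h(z)$, and hence
\begin{equation}\label{der}
V'(z)=-h(z),\qquad\text{where}\quad
h(z)=\sqrt{\frac{2xy}{\pi}}\exp\Big(-\frac{z^2}{2}-\frac{d^2}{8z^2}\Big).
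\end{equation}
Thus $V$ decreases from $V(0)=\min(x,y)$ to $V(\infty)=x+y$. Both $h$ and $h'$ are
bounded on $(0,\infty)$. Secondly,
\begin{equation}\label{var}
V(z)=\min_{c\in\mathbb R}\,\big[x\Phi(z-c)+y\Phi(z+c)\big],\qquad z>0.
\end{equation}
Indeed, the derivative of the bracket in $c$ is $|y|\phi(z+c)(e^{d+2zc}-1)$, which
changes sign once, from negative to positive, at $c=-d/(2z)$.

All three theorems follow from one estimate for a single pair. Put $L=\log n$.

\begin{lemma}\label{lem}
Uniformly for $0\le\lambda\le L$,
\[
n\log C\Big(1+\frac xn,1+\frac yn;1-\frac\lambda L\Big)
=V\big((1-\eps_n)\sqrt\lambda\big)+O\Big(\frac{1+\lambda}{L}\Big).
\]
\end{lemma}

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lem}}}]
Let $(X,Y)$ be standard bivariate normal with correlation $1-\lambda/L$. Define
$u$ and $v$ by $\P(X>u)=|x|/n$ and $\P(Y>v)=|y|/n$, and let
$p=\P(X>u\text{ or }Y>v)$. Since $p\le|x+y|/n$, the left side of the lemma is
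$n\log(1-p)=-np+O(1/n)$. If $\lambda=0$, then $X=Y$ and $-np=V(0)$. So let
$\lambda>0$, and put
\[
\tau=\sqrt{\frac{\lambda}{2L}},\qquad Z=\frac{X-Y}{2\tau},\qquad
b=(1-\eps_n)\sqrt{2L},\qquad z=\tau b=(1-\eps_n)\sqrt\lambda .
\]
Both $(X,Z)$ and $(Y,-Z)$ are standard bivariate normal with correlation $\tau$,
and $\tau^2\le\frac12$.

For any $c$, the events $\{X>u,\,Z>c\}$ and $\{Y>v,\,Z\le c\}$ are disjoint
subsets of $\{X>u\text{ or }Y>v\}$. They cover it when $c=(u-v)/(2\tau)$, for
then $Z>c$ means $X-u>Y-v$. As $x$ and $y$ are negative, this says that
\begin{equation}\label{split}
-np=\min_{c\in\mathbb R}\,\big[x\,\P(Z>c\mid X>u)+y\,\P(Z\le c\mid Y>v)\big].
\end{equation}
We show that the brackets in \eqref{var} and \eqref{split} are uniformly close.

First, $X$ is near $b$ when it exceeds $u$. Mills' ratio
$1-\Phi(u)\sim\phi(u)/u$ gives $u^2+2\log u=2L+O(1)$. Hence $u^2\sim2L$, and then
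$u^2=2L-\log L+O(1)=b^2+O(1)$, so that $u-b=O(L^{-1/2})$. Integrating the bound
$1-\Phi(t)\le\phi(t)/u$ over $t\ge u$ gives $\E(X-u\mid X>u)\le1/u$. Therefore
\begin{equation}\label{near}
\E\big(|X-b|\bigm|X>u\big)=O(L^{-1/2}).
\end{equation}

Next, $\P(Z>c\mid X)=\Phi\big(a(\tau X-c)\big)$ with
$a=(1-\tau^2)^{-1/2}\in[1,1+\tau^2]$. For every real $t$ we have
$|\Phi(at)-\Phi(t)|\le(a-1)|t|\phi(t)\le\tau^2$, and $\Phi$ is $1$-Lipschitz. So
\[
\big|\P(Z>c\mid X)-\Phi(z-c)\big|\le\tau^2+\tau|X-b|.
\]
Averaging over $\{X>u\}$ and using \eqref{near}, we get
\[
\sup_c\big|\P(Z>c\mid X>u)-\Phi(z-c)\big|
=O\big(\tau^2+\tau L^{-1/2}\big)=O\Big(\frac{1+\lambda}{L}\Big).
\]
The same argument for $(Y,-Z)$ and $v$ gives this bound for
$\sup_c|\P(Z\le c\mid Y>v)-\Phi(z+c)|$. The minima \eqref{var} and \eqref{split}
therefore differ by $O((1+\lambda)/L)$.
\end{proof}

By independence, $G_n(x,y)=\prod_{i=1}^nC(1+x/n,1+y/n;\rho_{ni})$. So, whenever
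$\max_im_{ni}\le L$, the lemma gives
\begin{equation}\label{sum}
\log G_n(x,y)=\frac1n\sum_{i=1}^nV\big((1-\eps_n)\sqrt{m_{ni}}\big)
+O\Big(\frac{1+\max_im_{ni}}{L}\Big).
\end{equation}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm1}}}]
The function $s\mapsto V((1-\eps_n)\sqrt{m(s)})$ is monotone with values in
$[x+y,0]$. Its Riemann sum in \eqref{sum} is therefore within $|x+y|/n$ of its
integral over $[0,1]$. By \eqref{der} and Taylor's formula,
\[
V\big((1-\eps_n)z\big)=V(z)+\eps_n\,zh(z)+O(\eps_n^2z^2)
\]
uniformly in $z\ge0$, with $zh(z)$ read as $0$ at $z=0$. Since $m$ is bounded and
$\eps_n^2=O(1/L)$, we obtain
\[
\log G_n(x,y)=\log G(x,y)
+\eps_n\int_0^1\sqrt{m(s)}\;h\big(\sqrt{m(s)}\big)\,ds+O(1/L).
\]
Exponentiating, and using $\eps_n^2=O(1/L)$ again,
\[
G_n(x,y)-G(x,y)
=\eps_n\,G(x,y)\int_0^1\sqrt{m(s)}\;h\big(\sqrt{m(s)}\big)\,ds+O(1/L).
\]
With the definitions of $\eps_n$ and $h$, this is the assertion.
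\end{proof}

\begin{proof}[\textup{\textbf{Proofs of Theorems \ref{thm2} and \ref{thm3}}}]
In both theorems $\max_im_{ni}\le\log L$ for large $n$. Since $V'$ is bounded,
\eqref{sum} implies
\begin{equation}\label{crude}
\log G_n(x,y)=\frac1n\sum_{i=1}^nV\big(\sqrt{m_{ni}}\big)+O(L^{-1/2}).
\end{equation}
Put $K=\sqrt{2xy/\pi}$. By \eqref{der} and l'H\^opital's rule,
\begin{align*}
V(z)-(x+y)&\sim Kz^{-1}e^{-z^2/2} &&(z\to\infty),\\
V(z)-\min(x,y)&\sim-4Kd^{-2}z^3e^{-d^2/(8z^2)} &&(z\to0,\ x\ne y),\\
V(z)-x&\sim-Kz &&(z\to0,\ x=y).
\end{align*}
Write the relevant line as $V(z)-\ell\sim r(z)$, with $\ell$ the constant
subtracted, and let $r_n=\frac1n\sum_ir(\sqrt{m_{ni}})$. The function $r$ has
constant sign, and $m_{ni}$ tends to its limit uniformly in $i$. Hence $r_n\to0$,
and the average in \eqref{crude} equals $\ell+r_n(1+o(1))$.

Uniformly in $i$, we have $m_{ni}=o(\log L)$ in Theorem \ref{thm2} and
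$1/m_{ni}=o(\log L)$ in Theorem \ref{thm3}. In each case
$\log|r(\sqrt{m_{ni}})|=o(\log L)$ uniformly in $i$. So $|r_n|=L^{-o(1)}$, and the
error in \eqref{crude} is $o(|r_n|)$. It follows that
$\log G_n(x,y)-\ell\sim r_n$, and thus $G_n(x,y)-e^\ell\sim e^\ell r_n$. This gives
all three assertions.
\end{proof}

\end{document}
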